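\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\one}{\mathbf{1}}
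\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}

\title{Averaged Boundary Data Determine the Law of a Random Cubic or Higher-Order Term in a Semilinear Elliptic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic inverse problem asks for the distribution of a random coefficient in a differential equation. The usual data are the joint distribution of noise-free measurements. When the detector averages over the ensemble, or when the noise is only known to be centered, just the mean is available. For the linear Schr\"odinger and conductivity equations the mean is known to be insufficient. We show that a nonlinear equation can behave in the opposite way. Consider $-\Delta p-\kappa p=a(x,p)$ in a bounded smooth domain of $\R^d$, $d\ge2$, where $\kappa$ is a known nonresonant constant, equal to zero if $d=2$. The term $a=O(p^2)$ is random, measurable in $x$, and analytic in $p$ with uniform bounds. We prove that if its quadratic Taylor coefficient is not random, then the expected Dirichlet-to-Neumann map on small data determines the entire law of $a$. No parametric form, independence or stationarity is assumed. The proof rests on a many-point version of Calder\'on's theorem on products of harmonic functions. As a consequence, a particle discretization of the Hellinger gradient flow converges weakly to the true law, almost surely, from one scalar reading per realization and under unknown centered noise.
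\end{abstract}

\section{Introduction}
In many experiments the medium changes at random from one measurement to the next. This paper is about the following question.

\medskip
\begin{center}
\emph{Can the mean of the measurements determine the whole distribution\\ of a random coefficient in a differential equation?}
\end{center}
\medskip

A deterministic inverse problem starts from a forward map $y=\calG(u)$. It sends the coefficient $u$ of a partial differential equation (PDE) to a list of readings $\calG_\ell(u)$, one for each pair of a source and a detector. For a random coefficient with unknown law $\rho_u^\ast$, Li, Wang and Yang~\cite{LWY} proposed the problem
\begin{equation}\label{eq:LWY}
\min_{\rho_u}\;D(\calG_\sharp\rho_u,\rho_y^\ast)\,,\qquad \rho_y^\ast=\calG_\sharp\rho_u^\ast\,,
\end{equation}
where $D$ is a discrepancy between probability measures. They derived gradient flows for~\eqref{eq:LWY} and analyzed the case where $\calG$ is a matrix. For forward maps given by a PDE, they left open whether the minimizer is unique and whether a gradient method reaches it. They also left open how to account for measurement error.

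The data in~\eqref{eq:LWY} are hard to collect, because all sources must be applied to the same realization and read without error. We assume much less. Each realization is used once and produces one number,
\begin{equation}\label{eq:noise}
y=\calG_\ell(u)+\eta\,,\qquad u\sim\rho_u^\ast\,,\qquad \mathbb{E}\eta=0\,.
\end{equation}
The law of $\eta$ is unknown and may depend on $\ell$ and on $u$. Every distribution of $y$ with the correct mean is compatible with~\eqref{eq:noise}. The available information is therefore exactly
\begin{equation}\label{eq:mean}
y_\ell^\ast=\int\calG_\ell(u)\,\rd\rho_u^\ast(u)\,.
\end{equation}
A slow detector watching a rapidly fluctuating medium records the same numbers.

One expects such averaging to destroy most of the information in $\rho_u^\ast$. For the linear Calder\'on problem, C\^arstea~\cite{Car} showed that the averaged boundary map does not even determine the mean of the coefficient. We study the semilinear equation
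\begin{equation}\label{eq:pde}
-\Delta p-\kappa p=a_u(x,p):=\sum_{j\ge2}u_j(x)\frac{p^j}{j!}\quad\text{in }\Omega\subset\R^d\,,\qquad p=f\quad\text{on }\partial\Omega\,.
\end{equation}
Here $d\ge2$, and $\kappa$ is a known constant that is not a Dirichlet eigenvalue, with $\kappa=0$ if $d=2$. The random parameter is the sequence of functions $u=(u_j)_{j\ge2}$, which obeys a fixed bound $|u_j|\le j!\,M^j$. A reading $\calG_{f,g}(u)$ is the change in the boundary flux caused by the nonlinearity, integrated against a detector profile $g$. The Helmholtz equation in $\R^3$ with a random Kerr term $q(x)p^3$ is an example.

The reason for hope is that the amplitude of the source sorts the moments of $u$. For the Kerr term,
\begin{equation}\label{eq:kerr}
\calG_{\eps f,g}=\eps^3\int q\,h_f^3h_g\,\rd x+3\eps^5\iint q(x_1)q(x_2)\,(h_gh_f^2)(x_1)\,\K(x_1,x_2)\,h_f^3(x_2)\,\rd x_1\rd x_2+\cdots\,,
\end{equation}
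where $h_f$ and $h_g$ solve the linear equation and $\K$ is its Green's function. After averaging, the coefficient of $\eps^{2k+1}$ depends linearly on the correlation function $\mathbb{E}[q(x_1)\cdots q(x_k)]$. The difficulty is to invert this dependence. The same solutions appear at all $k$ points, so we cannot choose a test function for each point separately. Moreover, the coefficient is a sum over many interaction patterns. In some of them a point carries only one solution, or none.

We make the following contributions.
\begin{itemize}
\item[1.] If $u_2$ is not random, the means~\eqref{eq:mean} determine the joint law of all the functions $u_j$ (Theorem~\ref{thm:main}). The condition on $u_2$ holds for every odd nonlinearity. If the coefficients vanish near the boundary, an arbitrarily small boundary patch suffices.
\item[2.] We prove a separation lemma for products of solutions evaluated at several points (Lemma~\ref{lem:sep}). Its simplest case, with one point, is Calder\'on's completeness theorem.
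\item[3.] Under the same condition on $u_2$, the least-squares problem for the means has $\rho_u^\ast$ as its only minimizer. A particle gradient flow, fed with finitely many noisy readings~\eqref{eq:noise}, converges weakly to it almost surely as the numbers of readings and particles grow (Theorem~\ref{thm:alg}).
\end{itemize}
A random linear term cannot be allowed, by~\cite{Car}. For a random quadratic term we recover its mean and covariance, and uniqueness of its law remains open.

Section~\ref{sec:compare} discusses related work. Section~\ref{sec:GF} sets up the forward map, the gradient flow and the particle method. The theorems are stated and proved in Section~\ref{sec:theory}. Section~\ref{sec:examples} examines the cubic, quadratic and linear cases, and Section~\ref{sec:conclude} concludes.

\section{Comparisons with Related Subjects}\label{sec:compare}
Three lines of research are close to our problem. We describe what each provides and what we take from it.

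\subsection{Stochastic Inverse Problems and Deconvolution}
The recovery of $\rho_u$ from $\calG_\sharp\rho_u$ is studied in~\cite{BBE,LWY}. Stability, regularization and the structure of minimizers are treated in~\cite{LOWY1,LOWY2}. In that setting, uniqueness of the law follows from injectivity of $\calG$; see~\cite[Cor.~4.3]{Car} for the Calder\'on problem. No such reduction is available for~\eqref{eq:mean}. Uniqueness now requires the readings, together with the constants, to span a dense space of functions of $u$. This is far stronger than separating points.

Unknown noise has been treated by blind deconvolution. Gassiat, Le~Corff and Leh\'ericy~\cite{GLL} prove identifiability when the noise is independent of the signal and has independent components, under conditions on the signal. Vadeboncoeur, Girolami and Stuart~\cite{VGS} fit models for the parameter law and the noise law numerically. We place no structure on the noise and rely on the equation instead.

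\subsection{Equations with Random Coefficients}
Barth, Harrach, Hyv\"onen and Mustonen~\cite{BHHM} detect the support of a random inclusion from the mean Neumann-to-Dirichlet map. Caro, Helin, Kujanp\"a\"a and Lassas~\cite{CHKL} recover moments of a random potential, and its law in the Gaussian case, from correlations of scattered waves. The closest work is~\cite{Car}. It shows that, for linear equations, no fixed finite number of moments of the Dirichlet-to-Neumann map determines the mean coefficient. Its positive results for averaged data use the interior Green's operator. They give the pointwise mean and variance, and more for two-atom and finite-dimensional models. In control theory, Chen~\cite{Chen} studies a related question for a population of Bloch equations observed through aggregated outputs. We know of no published result in which the first moment of boundary data determines the law of a general coefficient field.

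\subsection{Higher-Order Linearization}
The use of nonlinear interactions as a tool goes back to Kurylev, Lassas and Uhlmann~\cite{KLU}. For deterministic semilinear elliptic equations it was developed in~\cite{FO,LLLS1}, and for partial data in~\cite{KU,LLLS2}; see the survey~\cite{Ren}. These works differentiate the boundary map with respect to several sources, as we do. They discard all terms with more than one interaction point, since such terms are known by induction. For a random coefficient, those terms carry the correlations, and our task is to invert them.

We also borrow an idea from operator theory. Luecking~\cite{Lue} used Vandermonde factors, symmetric polynomials and the Stone--Weierstrass theorem to classify Toeplitz operators of finite rank. Alexandrov and Rozenblum~\cite{AR} extended his theorem to distributions. Lemma~\ref{lem:planar} builds on this device.

\section{Gradient Flow Formulation and Particle Method}\label{sec:GF}

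\subsection{The Forward Map}\label{sec:forward}
The following assumptions hold throughout. The set $\Omega\subset\R^d$, $d\ge2$, is bounded, connected and open, with smooth boundary. The number $\kappa\in\R$ is not a Dirichlet eigenvalue of $-\Delta$ in $\Omega$, and $\kappa=0$ if $d=2$. Sources and detectors are supported in $\Gamma\subset\partial\Omega$, and the coefficients are supported in $\Omega_0$. We allow two configurations.
\begin{itemize}
\item \emph{Full data:} $\Gamma=\partial\Omega$ and $\Omega_0=\overline\Omega$.
\item \emph{Local data:} $\Gamma$ is any nonempty open subset of $\partial\Omega$, and $\Omega_0\subset\Omega$ is compact with $\Omega\setminus\Omega_0$ connected.
\end{itemize}
For an arbitrary constant $M\ge1$, the admissible set is
\[
\calA=\big\{u=(u_j)_{j\ge2}:\ u_j\in L^\infty(\Omega;\R),\ \ \|u_j\|_\infty\le j!\,M^j,\ \ u_j=0\text{ a.e.\ outside }\Omega_0\big\}\,.
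\]
We give $\calA$ the product of the weak-$\ast$ topologies, which makes it compact and metrizable. Its Borel sets are generated by the averages $u\mapsto\int u_j\varphi\,\rd x$ with $\varphi\in L^1(\Omega)$. They coincide with the Borel sets for the $L^2$ norms, so the word ``law'' has its usual meaning. The space $\calP(\calA)$ of Borel probability measures is compact for weak convergence.

Let $\calL=-\Delta-\kappa$. We write $h_f$ for the solution of $\calL h=0$ in $\Omega$ with boundary value $f$, and $\K(x,\tilde x)$ for the Dirichlet Green's function of $\calL$. The kernel $\K$ is symmetric and real analytic off the diagonal, and
\begin{equation}\label{eq:green}
C_0:=\sup_x\int_\Omega|\K(x,\tilde x)|\,\rd\tilde x<\infty\,,\qquad \frac{\K(x,\tilde x)}{\Phi(|x-\tilde x|)}\to1\quad\text{as }x,\tilde x\to x_0\in\Omega\,.
\end{equation}
Here $\Phi$ is the fundamental solution of $-\Delta$, namely $\Phi(r)=c_dr^{2-d}$ for $d\ge3$ and $\Phi(r)=-\frac1{2\pi}\log r$ for $d=2$. Finally, $\calH$ denotes the space of complex solutions of $\calL h=0$ on all of $\R^d$.

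\begin{proposition}\label{prop:forward}
There are $\eps_0,r>0$ such that, for all $u\in\calA$ and all smooth complex $f$ with $\|f\|_\infty<\eps_0$, equation~\eqref{eq:pde} has exactly one solution $p\in C(\overline\Omega)$ with $\|p\|_\infty\le r$. It is real if $f$ is real. Moreover:
\begin{itemize}
\item[(i)] For smooth $g$ with $\|g\|_\infty\le1$, the reading
\begin{equation}\label{eq:reading}
\calG_{f,g}(u):=\int_{\partial\Omega}g\,\partial_\nu(h_f-p)\,\rd S=\int_\Omega a_u(x,p)\,h_g\,\rd x
\end{equation}
is bounded by a constant $C_\calG$ and is holomorphic in $f$. It is jointly continuous in $(u,f,g)$ when $f$ and $g$ carry the supremum norm.
\item[(ii)] Every $h\in\calH$ is a uniform limit on $\Omega_0$ of functions $h_f$ with $f\in C_c^\infty(\Gamma;\C)$.
\end{itemize}
\end{proposition}
The proof is standard and is given in Appendix~\ref{app}. Since $h_f$ is known, measuring~\eqref{eq:reading} amounts to measuring one matrix element of the Dirichlet-to-Neumann map. The set of experiments is
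\[
\calE=\big\{(f,g)\in C_c^\infty(\Gamma;\R)^2:\ \|f\|_\infty<\eps_0,\ \|g\|_\infty\le1\big\}\,.
\]
The number $\eps_0$ may be decreased at will.

\subsection{The Hellinger Gradient Flow}
Fix a sequence $(f_\ell,g_\ell)_{\ell\ge1}$ that is dense in $\calE$ for the supremum norm, and set $\calG_\ell=\calG_{f_\ell,g_\ell}$. With the data~\eqref{eq:mean}, the counterpart of~\eqref{eq:LWY} is
\begin{equation}\label{eq:E}
\min_{\rho_u\in\calP(\calA)}E(\rho_u)\,,\qquad E(\rho_u)=\frac12\sum_{\ell\ge1}2^{-\ell}\Big|\int\calG_\ell\,\rd\rho_u-y_\ell^\ast\Big|^2\,.
\end{equation}
The functional $E$ is convex and weakly continuous. Among the geometries proposed in~\cite{LWY}, we choose the Hellinger metric because it can exploit this convexity. Up to a rescaling of time, the flow is
\begin{equation}\label{eq:flow}
\partial_t\rho_u=-\rho_u\Big(\frac{\delta E}{\delta\rho_u}-\int\frac{\delta E}{\delta\rho_u}\,\rd\rho_u\Big)\,.
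\end{equation}

\subsection{Particle Method}\label{sec:particle}
For each $\ell$ we observe a sequence of readings~\eqref{eq:noise}. The underlying pairs $(u,\eta)$ are i.i.d.\ for fixed $\ell$, with $u\sim\rho_u^\ast$ and with $\eta$ integrable and centered. Let $y_\ell^m$ be the average of the first $m$ readings, truncated to $[-C_\calG,C_\calG]$, and set
\[
E_m(\rho_u)=\frac12\sum_{\ell=1}^m2^{-\ell}\Big|\int\calG_\ell\,\rd\rho_u-y_\ell^m\Big|^2\,.
\]
Let $(u^{(i)})_{i\ge1}$ be a dense sequence in $\calA$. Independent draws from any law of full support give such a sequence almost surely. For $\rho_u^m(t)=\sum_{i\le m}w_i(t)\,\delta_{u^{(i)}}$, the flow~\eqref{eq:flow} of $E_m$ becomes
\begin{equation}\label{eq:ode}
\dot w_i=-w_i\Big(\zeta_i-\sum_{l=1}^mw_l\zeta_l\Big)\,,\qquad \zeta_i=\sum_{\ell=1}^m2^{-\ell}\,\calG_\ell(u^{(i)})\Big(\sum_{l=1}^mw_l\,\calG_\ell(u^{(l)})-y_\ell^m\Big)\,.
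\end{equation}
Algorithm~\ref{alg} collects the steps. It needs no density estimate and no noise model.

\begin{algorithm}[h]
\caption{Particle method for averaged data.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $m$ readings for each of the first $m$ experiments, particles $u^{(1)},\dots,u^{(m)}$, and a final time $t_m$.
\STATE 1. Form the truncated averages $y_\ell^m$ for $\ell\le m$.
\STATE 2. Solve~\eqref{eq:pde} to obtain $\calG_\ell(u^{(i)})$ for $i,\ell\le m$.
\STATE 3. Solve~\eqref{eq:ode} on $[0,t_m]$ with $w_i(0)=1/m$.
\STATE \textbf{Output:} $\rho_u^m(t_m)$.
\end{algorithmic}
\end{algorithm}

\section{Uniqueness and Convergence Results}\label{sec:theory}
We first expand the readings for a fixed coefficient and then average the expansion.

Write $[k]=\{1,\dots,k\}$, and let $\calT_k$ be the set of trees with vertex set $[k]$. For $T\in\calT_k$ and $x=(x_1,\dots,x_k)\in\Omega^k$, put
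\[
\K_T(x)=\prod_{\{i,l\}\text{ edge of }T}\K(x_i,x_l)\,,\qquad \bg_T=\big(\deg_T(i)-1\big)_{i\in[k]}\,.
\]
For $k=1$ this means $\K_T=1$ and $\bg_T=-1$. Integrating out one leaf at a time and using~\eqref{eq:green}, we see that $\K_T\in L^1(\Omega^k)$.

For $\bj\in\Z^k$ we set $|\bj|=\sum_ij_i$ and $u_\bj(x)=\prod_iu_{j_i}(x_i)$, with the convention $u_j=0$ for $j\le1$. We call $k$ the \emph{length} of $\bj$ and $|\bj|-k$ its \emph{weight}. For a map $\phi:[N]\to[k]$, the vector $\bn(\phi)\in\Z^k$ lists the sizes of the fibers of $\phi$. Since $|\bg_T|=k-2$, the index $\bn(\phi)+\bg_T$ always has weight $N-2$.

\subsection{Deterministic Case}
\begin{proposition}\label{prop:tree}
Let $N\ge3$, let $f=\sum_{l<N}\eps_lf_l$ and $g=f_N$, and write $h_l=h_{f_l}$. Then
\begin{equation}\label{eq:tree}
\partial_{\eps_1}\cdots\partial_{\eps_{N-1}}\calG_{f,g}(u)\Big|_{\eps=0}=\sum_{k=1}^{N-2}\frac1{k!}\sum_{\phi:[N]\to[k]}\ \sum_{T\in\calT_k}\int_{\Omega^k}\K_T\,u_{\bn(\phi)+\bg_T}\prod_{l=1}^Nh_l(x_{\phi(l)})\,\rd x\,.
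\end{equation}
\end{proposition}
This is the usual tree expansion, and we verify it in Appendix~\ref{app}. The term $k=1$ is $\int u_{N-1}h_1\cdots h_N\,\rd x$, and all other terms involve only $u_2,\dots,u_{N-2}$. Deterministic uniqueness follows by induction on $N$ from the completeness of products of solutions~\cite{Cal,FO,LLLS1}.

\subsection{Stochastic Case}
After averaging, that induction breaks down, since $\mathbb{E}[u_\bj]$ is not determined by the functions $\mathbb{E}[u_{j_i}]$. Every term of~\eqref{eq:tree} now contains a new unknown. Our main result is that they can still be recovered.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:forward}, let $\rho_u,\rho_u^\ast\in\calP(\calA)$ satisfy
\begin{equation}\label{eq:same}
\int\calG_{f,g}\,\rd\rho_u=\int\calG_{f,g}\,\rd\rho_u^\ast\qquad\text{for all }(f,g)\in\calE\,.
\end{equation}
Then the following hold.
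\begin{itemize}
\item[(i)] The field $u_2$ has the same mean and covariance under $\rho_u$ and $\rho_u^\ast$.
\item[(ii)] If $u_2$ equals a fixed function $\rho_u^\ast$-almost surely, then $\rho_u=\rho_u^\ast$.
\end{itemize}
\end{theorem}
In (ii) the fixed function need not be known, and nothing is assumed about the competitor $\rho_u\in\calP(\calA)$.

\begin{corollary}\label{cor}
If $u_2$ is not random under $\rho_u^\ast$, then $\rho_u^\ast$ is the only minimizer of~\eqref{eq:E}. Moreover, on each slice $\{u\in\calA:u_2=u_2^\ast\}$, every continuous functional is a uniform limit of affine combinations of readings.
\end{corollary}
\begin{proof}
We have $E(\rho_u^\ast)=0$. If $E(\rho_u)=0$, then~\eqref{eq:same} holds by density and Proposition~\ref{prop:forward}(i), so $\rho_u=\rho_u^\ast$. If the second claim failed, a nonzero signed measure on the compact slice would annihilate the constants and all readings. Its normalized positive and negative parts would contradict Theorem~\ref{thm:main}(ii).
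\end{proof}

The proof of the theorem uses three lemmas. The first two isolate the terms of~\eqref{eq:tree} that have the largest number of points and at least two solutions at each point. The third shows that these terms determine the correlation functions.

Let $\Sym_k$ be the symmetric group. For $z\in\C^k$ and $\sigma\in\Sym_k$, write $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(k)})$. We also set
\[
V(z)=\prod_{i<l}(z_i-z_l)\,,\qquad O=\{z\in\C^k:V(z)\ne0\}\,,\qquad\bar\partial_i=\partial/\partial\bar z_i\,.
\]

\begin{lemma}\label{lem:planar}
\textup{(i)} Let $Y_\sigma$, $\sigma\in\Sym_k$, be compactly supported distributions on $\C^k$ such that
\begin{equation}\label{eq:planar}
\sum_{\sigma}\big\langle Y_\sigma,\,Q(z)S(\bar z_\sigma)\big\rangle=0\qquad\text{for all holomorphic polynomials }Q,S\,.
\end{equation}
Then every $Y_\sigma$ vanishes on $O$.

\textup{(ii)} Let $Y$ be a compactly supported distribution on $\C^k$. If $\bar\partial^\alpha Y=0$ on $O$ for some multi-index $\alpha$, then $Y=0$ on $O$.
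\end{lemma}
\begin{proof}
(i) Let $e:\C^k\to\C^k$ be the map given by the elementary symmetric polynomials. It satisfies $e(\bar z_\sigma)=\overline{e(z)}$ for every $\sigma$. Multiply $Q$ and $S$ by monomials in $e$. This shows that~\eqref{eq:planar} remains true when all test functions are multiplied by $\chi(e(z))$, where $\chi(w)$ is any polynomial in $(w,\bar w)$. Such polynomials are dense in $C^\infty(\C^k)$, so every smooth $\chi$ is allowed.

Fix $z^0\in O$. Choose a neighborhood $\calU$ of $z^0$ whose $k!$ permuted copies are disjoint and on which $e$ is a diffeomorphism onto an open set. The set $e^{-1}(e(\calU))$ is the union of these copies. Letting $\chi$ range over $C_c^\infty(e(\calU))$ and pulling each copy back to $\calU$, we obtain
\begin{equation}\label{eq:local}
\sum_{\sigma,\tau\in\Sym_k}Q(z_\tau)\,S(\bar z_{\tau\sigma})\,Y_\sigma(z_\tau)=0\qquad\text{in }\mathcal{D}'(\calU)\,.
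\end{equation}
The points $z^0_\tau$ are distinct. For each $\lambda\in\Sym_k$ we can therefore choose polynomials $Q_\lambda$ and $S_\lambda$ such that $Q_\lambda(z^0_\tau)$ and $S_\lambda(\bar z^0_\tau)$ equal $1$ for $\tau=\lambda$ and $0$ otherwise. Insert all pairs $(Q_\lambda,S_{\lambda'})$ in~\eqref{eq:local}. This gives a square linear system, with smooth coefficients, for the $(k!)^2$ distributions $Y_\sigma(z_\tau)$. At $z^0$ its matrix is a permutation matrix, because $(\sigma,\tau)\mapsto(\tau,\tau\sigma)$ is a bijection. The matrix is thus invertible near $z^0$, and every $Y_\sigma$ vanishes there.

(ii) By induction on $|\alpha|$ and by symmetry, it suffices to treat $\bar\partial^\alpha=\bar\partial_1$. Fix $z^0\in O$. Choose open discs $D_l\ni z_l^0$, $2\le l\le k$, whose closures are disjoint and do not contain $z_1^0$. Pair $Y$ in the variables $z_2,\dots,z_k$ with a test function supported in $D_2\times\dots\times D_k$. The result is holomorphic in $z_1$ on the connected set $\C\setminus\bigcup_l\overline{D_l}$, and it vanishes for large $|z_1|$. It therefore vanishes on this set, and $Y=0$ near $z^0$.
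\end{proof}

The next lemma is the central step. For a partition $\pi$ of $[N]$, we write $\Omega^\pi$ for the set of families $x=(x_B)_{B\in\pi}$ of points of $\Omega$, one point for each block.

\begin{lemma}[Separation]\label{lem:sep}
Let $k,N\ge1$. For each partition $\pi$ of $[N]$ into at most $k$ blocks, let $F_\pi\in L^1(\Omega^\pi)$. Suppose that
\begin{equation}\label{eq:sep}
\sum_\pi\int_{\Omega^\pi}F_\pi(x)\prod_{B\in\pi}\prod_{l\in B}h_l(x_B)\,\rd x=0\qquad\text{for all }h_1,\dots,h_N\in\calH\,.
\end{equation}
Then $F_\pi=0$ whenever $\pi$ has exactly $k$ blocks and each block has at least two elements.
\end{lemma}
The restriction on block sizes is needed. At a point that carries a single solution, every function $\calL\psi$ with $\psi\in C_c^\infty(\Omega)$ is invisible.

\begin{proof}
We extend each $F_\pi$ by zero and proceed in four steps.

\emph{Step 1: polynomial test functions.} Write a point of $\R^d$ as $(z,v)\in\C\times\R^{d-2}$. Choose $\omega\in\C^{d-2}$ with $\omega\cdot\omega=-\kappa$. For $d=2$ there is no variable $v$, and this is where $\kappa=0$ is used. We have
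\[
-\calL(e^{\omega\cdot v}h)=e^{\omega\cdot v}(4\partial_z\partial_{\bar z}+\D)h\,,\qquad\D=\Delta_v+2\,\omega\cdot\nabla_v\,.
\]
Absorb the nonvanishing factor $\prod_Be^{|B|\,\omega\cdot v_B}$ into $F_\pi$. Then~\eqref{eq:sep} holds for all polynomials $h_l$ in the kernel of $4\partial_z\partial_{\bar z}+\D$.

Call a polynomial in several points of $\R^d$ \emph{admissible} if this operator annihilates it in each point separately. By linear algebra, an admissible polynomial $W(\xi_1,\dots,\xi_N)$ is a finite sum of products $\prod_lh_l(\xi_l)$ of polynomials in the kernel. Hence
\begin{equation}\label{eq:sepW}
\sum_\pi\int F_\pi\,W|_\pi\,\rd x=0\qquad\text{for every admissible }W\,,
\end{equation}
where $W|_\pi$ is obtained by setting $\xi_l=x_B$ for $l\in B\in\pi$.

\emph{Step 2: admissible polynomials that vanish on the diagonals.} Let $L\ge0$ and $\one=(1,\dots,1)\in\Z^k$. Let $R(v_1,\dots,v_k)$ be a polynomial of total degree at most $L$. Let $S$ be a holomorphic polynomial on $\C^k$, and put $U=V^{2kL+2}S$. With $\xi_i=(z_i,v_i)$, define
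\begin{equation}\label{eq:Psi}
\Psi(\xi_1,\dots,\xi_k)=\sum_{\alpha\in\{0,\dots,L\}^k}\frac{(-z/4)^\alpha}{\alpha!}\,(\D^\alpha R)(v)\,(\partial^{L\one-\alpha}U)(\bar z)\,.
\end{equation}
Here $\D^\alpha=\prod_i\D_i^{\alpha_i}$, and $\D_i$ acts on $v_i$.

Denote the summands by $\Psi_\alpha$, and let $\mathbf{e}_i$ be the $i$-th unit multi-index. Direct differentiation gives $4\partial_{z_i}\bar\partial_i\Psi_\alpha=-\D_i\Psi_{\alpha-\mathbf{e}_i}$ if $\alpha_i\ge1$, and $4\partial_{z_i}\bar\partial_i\Psi_\alpha=0$ if $\alpha_i=0$. Also $\D_i\Psi_\alpha=0$ if $\alpha_i=L$, because $\D_i$ lowers the degree. The sum telescopes, so $\Psi$ is admissible. Every derivative of $U$ of order at most $kL$ is divisible by $V$. Therefore $\Psi$ vanishes whenever two of $z_1,\dots,z_k$ coincide.

\emph{Step 3: removing the other partitions.} Fix a partition $\{B_1,\dots,B_k\}$ with all $|B_i|\ge2$. After renaming the indices, we may assume that $i$ and $k+i$ lie in $B_i$. Put $C_i=B_i\setminus\{i\}$. For a holomorphic polynomial $Q$ on $\C^k$, set
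\[
W=\Psi(\xi_1,\dots,\xi_k)\;Q(z_{k+1},\dots,z_{2k})\prod_{i<i'}\ \prod_{l\in C_i,\ l'\in C_{i'}}(z_l-z_{l'})\,.
\]
For $l>k$, this polynomial depends on $\xi_l$ only through $z_l$, and holomorphically. So $W$ is admissible.

Suppose that $W|_\pi\ne0$. By Step~2, the indices $1,\dots,k$ lie in different blocks of $\pi$. Thus $\pi$ has exactly $k$ blocks, each containing one of these indices. Because of the last factor in $W$, no block meets two different sets $C_i$. There are $k$ such sets and all are nonempty, so each one lies in a single block. It follows that $\pi$ is one of the partitions
\[
\pi_\sigma=\big\{\{i\}\cup C_{\sigma(i)}:\ i\in[k]\big\}\,,\qquad\sigma\in\Sym_k\,.
\]
Let $x_i=(z_i,v_i)$ now denote the point of the block that contains $C_i$. Then~\eqref{eq:sepW} reads
\begin{equation}\label{eq:reduced}
\sum_\sigma\int F_\sigma(x)\,Q(z)\,\Psi(x_\sigma)\,\rd x=0\,,\qquad F_\sigma:=F_{\pi_\sigma}\prod_{i<i'}(z_i-z_{i'})^{|C_i||C_{i'}|}\,.
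\end{equation}

\emph{Step 4: induction on the degree in $v$.} Define the compactly supported $L^1$ functions
\[
F_\sigma^R(z)=\int F_\sigma(z,v)\,R(v_\sigma)\,\rd v\,.
\]
For $d=2$, the polynomial $R$ is a constant and there is no integration. We claim that $F_\sigma^R=0$ for all $\sigma$ and $R$. Let $\deg R=L$, and assume the claim for all polynomials of lower degree. Insert~\eqref{eq:Psi} in~\eqref{eq:reduced}. A term with $\alpha\ne0$ contains $F_\sigma^{\D^\alpha R}$, which is zero by the induction hypothesis. What remains is
\[
\sum_\sigma\int F_\sigma^R(z)\,Q(z)\,(\partial^{L\one}U)(\bar z_\sigma)\,\rd z=0\,.
\]
The operator $\bar\partial^{L\one}$ is invariant under permutations and commutes with multiplication by $Q(z)$. The polynomial $V^{2kL+2}$ is symmetric. Hence
\[
Q(z)\,(\partial^{L\one}U)(\bar z_\sigma)=\bar\partial^{L\one}\big[V(\bar z)^{2kL+2}\,Q(z)\,S(\bar z_\sigma)\big]\,.
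\]
So the distributions $Y_\sigma=V(\bar z)^{2kL+2}\,\bar\partial^{L\one}F_\sigma^R$ satisfy~\eqref{eq:planar}. By Lemma~\ref{lem:planar}(i), $\bar\partial^{L\one}F_\sigma^R=0$ on $O$. By Lemma~\ref{lem:planar}(ii), $F_\sigma^R=0$ on $O$, and hence almost everywhere. This proves the claim.

For almost every $z$, all moments of the compactly supported function $F_\sigma(z,\cdot)$ now vanish, so $F_\sigma=0$. Taking $\sigma$ to be the identity completes the proof.
\end{proof}

The separation lemma gives access only to sums over trees. The last lemma undoes these sums.

\begin{lemma}\label{lem:trees}
Let $k\ge1$ and $N\ge3$, and set $J=\{\bj\in\Z^k:\ \min_ij_i\ge3,\ |\bj|=N+k-2\}$. The following holds for almost every $x\in\Omega^k$. If numbers $c_\bj$ vanish for $\bj\notin J$ and satisfy
\begin{equation}\label{eq:system}
\sum_{T\in\calT_k}\K_T(x)\,c_{\bn+\bg_T}=0\qquad\text{for all }\bn\in\Z^k\text{ with }\min_in_i\ge2,\ |\bn|=N\,,
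\end{equation}
then all $c_\bj$ vanish.
\end{lemma}
\begin{proof}
For $k=1$ the system says $c_{N-1}=0$. Let $k\ge2$ and $J\neq\emptyset$. The path that visits $1,2,\dots,k$ in this order has $\bg_T=\bg^\ast:=(0,1,\dots,1,0)$. For each $\bj\in J$, the vector $\bn=\bj-\bg^\ast$ is allowed in~\eqref{eq:system}. These equations form a square system with matrix
\[
\mathsf{A}_{\bj\bj'}(x)=\sum_{T:\ \bg_T-\bg^\ast=\bj'-\bj}\K_T(x)\,,\qquad\bj,\bj'\in J\,.
\]
Its determinant is real analytic on the set of $k$-tuples of distinct points of $\Omega$. This set is connected because $d\ge2$. It therefore suffices to find one configuration where the determinant is nonzero.

Fix $x_0\in\Omega$ and a unit vector $\theta$. For large $t$, put $x_i=x_0+r_i\theta$, where $\Phi(r_i)=t^i$. For $i<l$ we have $r_l/r_i\to0$ as $t\to\infty$, so~\eqref{eq:green} gives $\K(x_i,x_l)/t^i\to1$. Thus $\K_T/t^{s(T)}\to1$, where
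\[
s(T)=\sum_{\{i,l\}\text{ edge of }T}\min(i,l)=\sum_{i=1}^k\#\big\{\text{edges of $T$ inside }\{i,\dots,k\}\big\}\le\sum_{i=1}^k(k-i)=:s^\ast\,.
\]
Equality holds exactly when each $i<k$ has a unique larger neighbor, which we call its parent. Only these trees contribute to the limit of $t^{-s^\ast}\mathsf{A}$, and the path is one of them.

For such a tree and $i<k$, the $i$-th entry of $\bg_T$ counts the vertices whose parent is $i$. Suppose that $T$ is not the path. Let $i$ be the first vertex whose parent is not $i+1$, so that $i\le k-2$. Then $\bg_T$ and $\bg^\ast$ agree in the first $i$ entries. In entry $i+1$ they equal $0$ and $1$, respectively. Hence $\bg_T$ is strictly smaller than $\bg^\ast$ in the lexicographic order.

With $J$ ordered lexicographically, $t^{-s^\ast}\mathsf{A}$ therefore converges to a triangular matrix with ones on the diagonal. So $\det\mathsf{A}\ne0$ for large $t$.
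\end{proof}

We can now assemble the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu=\rho_u-\rho_u^\ast$. For $\varphi\in L^1(\Omega^k)$, the function $u\mapsto\int u_\bj\varphi\,\rd x$ is continuous on $\calA$. This is clear when $\varphi$ is a tensor product, and it follows in general by uniform approximation. We can thus define $X_\bj\in L^\infty(\Omega^k)$ by
\[
\int_{\Omega^k}X_\bj\,\varphi\,\rd x=\int_\calA\int_{\Omega^k}u_\bj\,\varphi\,\rd x\,\rd\mu(u)\,.
\]
This is the difference of the two correlation functions, and it vanishes outside $\Omega_0^k$. For the empty index we put $X_\emptyset=\mu(\calA)=0$.

By Proposition~\ref{prop:forward}(i) and Cauchy's formula, we may differentiate~\eqref{eq:same} under the integral sign. Proposition~\ref{prop:tree} then gives, for each $N\ge3$,
\begin{equation}\label{eq:avg}
\sum_{k'=1}^{N-2}\frac1{k'!}\sum_{\phi:[N]\to[k']}\ \sum_{T\in\calT_{k'}}\int_{\Omega^{k'}}\K_T\,X_{\bn(\phi)+\bg_T}\prod_{l=1}^Nh_l(x_{\phi(l)})\,\rd x=0\,.
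\end{equation}
At first this holds for $h_l=h_{f_l}$ with real $f_l\in C_c^\infty(\Gamma)$. By multilinearity and Proposition~\ref{prop:forward}(ii), it holds for all $h_l\in\calH$.

Let $1\le k\le N-2$, and suppose that $X_\bj=0$ for every $\bj$ of weight $N-2$ and length greater than $k$. Then only $k'\le k$ contributes to~\eqref{eq:avg}. In each term, integrate out the points that are not in the range of $\phi$. Group the terms by the partition of $[N]$ into the nonempty fibers of $\phi$. The result has the form~\eqref{eq:sep}. A partition with $k$ blocks arises only from $k'=k$, through $k!$ surjective maps. These maps differ by a renaming of the points and contribute equally. Lemma~\ref{lem:sep} therefore yields
\begin{equation}\label{eq:top}
\sum_{T\in\calT_k}\K_T\,X_{\bn+\bg_T}=0\quad\text{a.e.\ in }\Omega^k\,,\qquad\text{whenever }\min_in_i\ge2\text{ and }|\bn|=N\,.
\end{equation}

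(i) For $k=N-2$, the supposition above holds automatically, because a longer index of weight $N-2$ has an entry at most $1$. With $(N,k)=(3,1)$, identity~\eqref{eq:top} gives $X_{(2)}=0$. With $(N,k)=(4,2)$ it gives $\K X_{(2,2)}=0$. The kernel $\K$ is analytic off the diagonal and not identically zero, so it is nonzero almost everywhere. Hence $X_{(2,2)}=0$, which proves (i).

(ii) Suppose that $u_2=u_2^\ast$ holds $\rho_u^\ast$-almost surely. By (i), each average $\int u_2\varphi\,\rd x$ has mean $\int u_2^\ast\varphi\,\rd x$ and variance zero under $\rho_u$. Since $L^1(\Omega)$ is separable, $u_2=u_2^\ast$ also holds $\rho_u$-almost surely.

We show that $X_\bj=0$ by induction on the weight. Only indices with all entries at least $2$ need to be considered, and among them only the empty index has weight zero. Let $N\ge3$, and assume the claim for weights below $N-2$.

Suppose first that $\bj$ has weight $N-2$ and that $j_i=2$ for some $i$. Then $X_\bj$ is the product of $u_2^\ast(x_i)$ and $X_{\bj'}$, where $\bj'$ is $\bj$ with its $i$-th entry removed. Since $\bj'$ has weight $N-3$, we get $X_\bj=0$.

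Now suppose that $X_\bj\ne0$ for some $\bj$ of weight $N-2$. Let $k\le N-2$ be the largest length of such an index. Then~\eqref{eq:top} holds for this $k$. By the previous paragraph, $X_\bj=0$ for every index of this length and weight outside the set $J$ of Lemma~\ref{lem:trees}. Apply that lemma at almost every $x$, with $c_\bj=X_\bj(x)$ for $\bj\in J$. It gives $X_\bj=0$ for all $\bj\in J$ as well, which contradicts the choice of $k$. The induction is complete.

Thus $\mu$ annihilates every polynomial in the averages $u\mapsto\int u_j\varphi\,\rd x$. These averages are continuous and separate the points of the compact space $\calA$. By the Stone--Weierstrass theorem, $\mu=0$.
\end{proof}

\subsection{Convergence of the Particle Method}
Uniqueness and compactness turn the decay of the misfit into convergence of the law itself.

\begin{theorem}\label{thm:alg}
Suppose that $u_2$ is not random under $\rho_u^\ast\in\calP(\calA)$, and let the readings and particles be as in Section~\ref{sec:particle}. If $t_m/\log m\to\infty$, then almost surely the output $\rho_u^m(t_m)$ of Algorithm~\ref{alg} converges weakly to $\rho_u^\ast$ in $\calP(\calA)$.
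\end{theorem}
In particular, the joint law of any finite family of averages $\int u_j\varphi\,\rd x$ is recovered. No upper bound on $t_m$ is required.

\begin{proof}
We first use the classical entropy estimate for mirror descent~\cite{BT,Chi}. Regard $E_m$ as a convex function of the weights $w$, so that $\zeta_i=\partial E_m/\partial w_i$. Equation~\eqref{eq:ode} preserves the open simplex and has a global solution. Along it,
\[
\frac{\rd}{\rd t}E_m(w)=-\sum_iw_i\Big(\zeta_i-\sum_lw_l\zeta_l\Big)^2\le0\,.
\]
For any probability vector $\bar w$, convexity gives
\[
\frac{\rd}{\rd t}\sum_i\bar w_i\log\frac{\bar w_i}{w_i}=\sum_i(\bar w_i-w_i)\,\zeta_i\le E_m(\bar w)-E_m(w)\,.
\]
The relative entropy on the left is nonnegative and is at most $\log m$ at time zero. Integrating in time and using the monotonicity of $E_m$, we obtain
\begin{equation}\label{eq:rate}
E_m(w(t))\le E_m(\bar w)+\frac{\log m}{t}\,.
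\end{equation}

Next, we have
\[
\beta_m:=\sup_{\calP(\calA)}|E_m-E|\le2C_\calG\sum_{\ell\le m}2^{-\ell}|y_\ell^m-y_\ell^\ast|+2C_\calG^2\,2^{-m}\,.
\]
By the strong law of large numbers, almost surely $y_\ell^m\to y_\ell^\ast$ for every $\ell$. Since $|y_\ell^m-y_\ell^\ast|\le2C_\calG$, dominated convergence gives $\beta_m\to0$ almost surely.

The particles are dense in the compact space $\calA$. So there are probability measures $\bar\rho^m$, supported on the first $m$ particles, that converge weakly to $\rho_u^\ast$. By~\eqref{eq:rate},
\[
E\big(\rho_u^m(t_m)\big)\le E(\bar\rho^m)+2\beta_m+\frac{\log m}{t_m}\longrightarrow0\qquad\text{almost surely}\,.
\]
Every weak limit point of $\rho_u^m(t_m)$ therefore minimizes $E$, and it equals $\rho_u^\ast$ by Corollary~\ref{cor}. Since $\calP(\calA)$ is compact, the whole sequence converges.
\end{proof}

\section{Examples}\label{sec:examples}
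We look at the three lowest powers in turn, with full data and $\kappa=0$. In this case $\K>0$.

\subsection{Cubic Case}
Let $d=2$, and let $u_3$ be the only nonzero coefficient. The argument then reduces to one formula. Fix $k\ge2$ and $N=2k+2$. The mean of~\eqref{eq:tree} is an $N$-linear form in harmonic functions. It extends to a linear functional $\mathcal{M}_N$, known from the data, on polynomials that are harmonic in each of $N$ points. For symmetric holomorphic polynomials $Q$ and $S$, take
\[
W=(V^2S)(\bar z_1,\dots,\bar z_k)\;(V^2Q)(z_{k+1},\dots,z_{2k})\,,
\]
which is constant in the last two points. A map $\phi$ contributes only if it is a bijection on each of the two groups of $k$ indices. At every vertex, the number of edges plus the number of indices must be four. So $T$ is a path, and the last two indices sit at its two ends. Hence
\[
\mathcal{M}_N(W)=2\,k!\int_{\Omega^k}Q(z)\,S(\bar z)\;|V(z)|^4\Big(\sum_{T\in\calT_k\text{ a path}}\K_T(z)\Big)\,\mathbb{E}\big[u_3(z_1)\cdots u_3(z_k)\big]\,\rd z\,.
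\]
The products $Q(z)S(\bar z)$ span a dense space of symmetric continuous functions, and the weight is known and positive almost everywhere. The derivative of order $2k+1$ of the mean data thus gives the $k$-point correlation function.

\subsection{Quadratic Case}
Let $u_2$ be the only nonzero coefficient. The derivatives of order two and three give its first two correlation functions. The derivative of order four does not give the third, as we now show.

For $N=5$, every term of~\eqref{eq:avg} has the following form, up to a renaming of the solutions and the points:
\begin{equation}\label{eq:quad}
\int_{\Omega^3}\K(x_1,x_2)\,\K(x_2,x_3)\,X_{(2,2,2)}(x)\,(h_1h_2)(x_1)\,h_3(x_2)\,(h_4h_5)(x_3)\,\rd x\,.
\end{equation}
Take a nonzero symmetric function $\psi\in C_c^\infty(\Omega^3)$ supported away from the diagonals, and set
\[
X=\frac{\Delta_{x_1}\Delta_{x_2}\Delta_{x_3}\psi}{\K(x_1,x_2)\,\K(x_2,x_3)\,\K(x_1,x_3)}\ne0\,.
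\]
If $X_{(2,2,2)}=X$, then~\eqref{eq:quad} vanishes after integration in $x_2$.

This kernel comes from actual laws. By Fourier expansion and polarization, $X=\sum_ib_i\,\varphi_i^{\otimes3}$ with $\|\varphi_i\|_\infty\le1$ and $\sum_i|b_i|<\infty$. Let $\lambda$ be a finite signed measure on $[-1,1]$ whose moments of orders $0,1,2,3$ are $0,0,0,1$. Put $\mu=\sum_ib_i\,(s\mapsto s\varphi_i)_\sharp\lambda$. The normalized positive and negative parts of $\mu$ are two laws for $u_2$ with different three-point functions. Their mean readings for the source $\eps f$ differ only by $O(\eps^5)$.

Recovery order by order therefore fails for a random quadratic term. This does not disprove uniqueness, since higher orders might still distinguish the two laws.

\subsection{Linear Case}
Here uniqueness is false. C\^arstea~\cite[Prop.~3.2]{Car} gives three distinct smooth nonnegative potentials $q,q_1,q_2$ on the unit ball of $\R^3$ whose Dirichlet-to-Neumann maps satisfy $\Lambda_q=\frac12(\Lambda_{q_1}+\Lambda_{q_2})$. The laws $\delta_q$ and $\frac12(\delta_{q_1}+\delta_{q_2})$ then have the same averaged data. So Theorem~\ref{thm:main}(ii) would fail if a random term $u_1(x)p$ were admitted in~\eqref{eq:pde}.

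\section{Conclusion and Discussions}\label{sec:conclude}
For equation~\eqref{eq:pde} with a nonrandom quadratic term, averaging the measurements loses no information about the law of the coefficient. The equation forms products of the coefficient at different points before the average is taken, and suitable sources separate these products. For this class of problems, the three questions from~\cite{LWY} recalled in the introduction have positive answers once the misfit is~\eqref{eq:E}. The minimizer is unique, a gradient flow reaches it, and centered measurement error needs no model.

Several matters remain open. Our convergence theorem has no rate. We expect severe ill-conditioning, since high correlations are read from high derivatives of the data. Uniqueness for a random quadratic term is undecided. Finally, the separation lemma relies on exact algebraic identities for a constant-coefficient operator. Variable backgrounds, the planar Helmholtz equation, and local data for coefficients that reach the boundary are not covered.

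\appendix
\section{Proofs of Propositions~\ref{prop:forward} and~\ref{prop:tree}}\label{app}
\begin{proof}[Proof of Proposition~\ref{prop:forward}]
We also write $\K$ for the Green's operator. By elliptic regularity~\cite[Ch.~9]{GT}, it maps $L^\infty(\Omega)$ boundedly into $W^{2,s}(\Omega)$ for every $s<\infty$. It therefore sends bounded weak-$\ast$ convergent sequences to uniformly convergent ones. Also $\|h_f\|_\infty\le C_1\|f\|_\infty$ for some constant $C_1$.

Equation~\eqref{eq:pde} is equivalent to $p=h_f+\K[a_u(\cdot,p)]$. For complex $p$ with $|p|\le1/(2M)$, we have $|a_u|\le2M^2|p|^2$ and $|\partial_pa_u|\le6M^2|p|$. Choose $r\le1/(2M)$ with $6M^2C_0r\le\frac12$, and put $\eps_0=r/(2C_1)$. The right-hand side is then a $\frac12$-contraction of the ball of radius $r$ in $C(\overline\Omega;\C)$. Its Picard iterates, started from zero, converge uniformly in $(u,f)$.

Each iterate is holomorphic in $f$ and real for real $f$. It is also jointly continuous in $(u,f)$. Indeed, if $u^n\to u$ in $\calA$ and $p^n\to p$ uniformly, then $a_{u^n}(\cdot,p^n)\to a_u(\cdot,p)$ in the weak-$\ast$ sense. The limit inherits these properties. Green's identity gives~\eqref{eq:reading}, and (i) follows.

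Part (ii) is immediate for full data. For local data it is the usual Runge argument, used in a similar way in~\cite{AU}. Let a measure $\lambda$ on $\Omega_0$ annihilate all $h_f$ with $f\in C_c^\infty(\Gamma)$, and set $w=\K\lambda$. Then $w=0$ on $\partial\Omega$ and $\int h_f\,\rd\lambda=-\int_{\partial\Omega}f\,\partial_\nu w\,\rd S$. So $w$ has zero Cauchy data on $\Gamma$. By unique continuation, $w=0$ on the connected set $\Omega\setminus\Omega_0$. Hence $\lambda=\calL w$ with $w$ compactly supported, and $\lambda$ annihilates $\calH$. The Hahn--Banach theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
For a nonempty set $I\subset[N-1]$, let $p_I$ and $b_I$ be the derivatives of $p$ and $a_u(\cdot,p)$ with respect to $(\eps_l)_{l\in I}$ at $\eps=0$. Then $p_{\{l\}}=h_l$. For $|I|\ge2$, the chain rule gives
\[
p_I=\K b_I\,,\qquad b_I=\sum_{j\ge2}\ \sum_{\{I_1,\dots,I_j\}}u_j\,p_{I_1}\cdots p_{I_j}\,,
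\]
where the inner sum runs over the partitions of $I$ into $j$ blocks.

By~\eqref{eq:reading}, the left side of~\eqref{eq:tree} equals $\int b_{[N-1]}h_N\,\rd x$. Unfolding the recursion produces one term for each tree whose leaves are labeled $1,\dots,N$ and whose inner vertices have degree at least three. An inner vertex of degree $j+1$ carries $u_j$ and is integrated over $\Omega$. An edge between inner vertices carries $\K$. The leaf $l$ contributes $h_l$, evaluated at the adjacent inner vertex.

Such a tree has no nontrivial automorphism that fixes the leaves, so its $k$ inner vertices can be numbered in $k!$ distinct ways. A numbered tree is the same as a pair $(T,\phi)$ for which all entries of $\bn(\phi)+\bg_T$ are at least two. This forces $k\le N-2$. All other pairs contribute zero by our convention, and~\eqref{eq:tree} follows.
\end{proof}

\end{document}
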